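# A Short Proof of the Optimal Rate of Resampled Median-of-Means Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The resampled median-of-means (RMM) method of Tamás, Szentpéteri and Csáji gives exact confidence intervals for the center of a symmetric distribution. Their main theorem states that these intervals shrink at the optimal rate whenever a moment of order $1+a$ is finite. We give a short, self-contained proof which never computes the endpoints of the interval. One deterministic inequality reduces the claim to the textbook tail bound for a median of independent variables. The argument yields the constant stated in the theorem, for which the original calculation loses a factor of eight. It also replaces a sample size condition that is quadratic in the number of blocks by a linear one. Finally, we show that the sharper constant stated separately for finite variance is too small, and we supply a valid one.

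## 1 Introduction

An estimate of a mean is far more useful when it comes with a computable error bar. For heavy-tailed data, the median-of-means estimator (Nemirovsky and Yudin, 1983) has deviations of optimal order (Devroye et al., 2016; Lugosi and Mendelson, 2019), but its error bounds involve unknown moments. Some structural assumption is needed to obtain data-driven intervals (Bahadur and Savage, 1956). Devroye et al. (2016) use approximate symmetry of averages, and Hammouda et al. (2026) use a lower bound on an effective sample size.

Under exact symmetry, one can also achieve exact coverage. Tamás et al. (2024a) do so with the RMM method, which combines median-of-means with the random signs of the Sign-Perturbed Sums (SPS) algorithm (Csáji et al., 2015). Their main result, Theorem 4.3, is a *probably approximately correct* (PAC) bound of optimal order on the length of the RMM interval.

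The original proof locates the intersections of piecewise linear functions and writes the endpoints as medians of random ratios. It controls the denominators on the event that the signs are balanced in all $k$ blocks, and then invokes a deviation theorem for median-of-means. The balancing event is responsible for the sample size condition $n\ge k(k+8\log k)$. The same representation by ratios, and the same error term, appear in the one-sided version of the method (Tamás et al., 2024b). Moreover, the theorem is stated with leading constant $8$, whereas the choice of $\varepsilon$ preceding equation (52) of Tamás et al. (2024a) gives $64$.

In this paper we prove the theorem with the constant $8$, for all $n\ge 36k$. We show directly that every candidate far from the point estimate is rejected. Intersection points, ratios and the balancing event are not needed, and the only concentration result we use is Hoeffding's inequality for a sum of indicators.

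The ingredients have well-known precedents. Enclosing a sign-flip region in a ball around the point estimate is the idea behind the SPS outer approximation (Csáji et al., 2015, Section VI). Splitting a sign-flipped mean into a noise term and a multiple of the average sign appears in Arlot et al. (2010), and Zinovev (2026) combines these two ideas for the empirical mean. Using homogeneity to treat all distant candidates at once is standard in median-of-means analysis (see, e.g., Lecué and Lerasle, 2020). Our contribution is to merge the noise term and the average sign into one variable per block *before* taking the median, so that a first moment bound is enough.

## 2 Median-of-Means Estimation

Let $\mathcal D_0\doteq(Y_1,\dots,Y_n)$ be a real sample, let $k\le n$, and put $\tilde n\doteq\lfloor n/k\rfloor$. Fix disjoint blocks $I_1,\dots,I_k\subseteq[n]\doteq\{1,\dots,n\}$, each with at least $\tilde n$ elements. The median-of-means estimate is

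$$
\widehat\mu\doteq\widehat\mu(\mathcal D_0)\doteq\operatorname*{med}_{\ell\in[k]}\ \frac1{|I_\ell|}\sum_{i\in I_\ell}Y_i .
$$

For even $k$, the median is the average of the two middle values. This includes the setting of Tamás et al. (2024a), where $k$ is odd and $n=k\tilde n$.

The median is nondecreasing in each argument, and $\operatorname{med}_\ell(cx_\ell+d)=c\operatorname{med}_\ell x_\ell+d$ for all $c,d\in\mathbb R$. We write $x^+\doteq\max(x,0)$.

We need two classical facts. The first is the usual median-of-means argument (cf. Lugosi and Mendelson, 2019).

**Lemma 2.1.** *Let $t>0$, and let $X_1,\dots,X_k$ be independent with $\mathbb E X_\ell^+\le t/4$ for every $\ell$. Then*

$$
\mathbb P\big(\operatorname{med}_\ell X_\ell\ge t\big)\le e^{-k/8}.
$$

*Proof.* Let $N$ be the number of indices with $X_\ell\ge t$. Markov's inequality gives $\mathbb EN\le k/4$, while the event in question forces $N\ge k/2$. For a sum of $k$ independent indicators and $x>0$, Hoeffding's (1963) inequality states that $\mathbb P(N\ge\mathbb EN+x)\le e^{-2x^2/k}$. Take $x=k/4$. □

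The second is a first moment form of the inequality of von Bahr and Esseen (1965) for symmetric summands.

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_b$ be i.i.d. and symmetric about zero, with $\mathbb E|\xi_1|^{1+a}=M<\infty$ for some $a\in(0,1]$. Then their average $\bar\xi$ satisfies*

$$
\mathbb E(\pm\bar\xi)^+\le\tfrac12\,(M/b^a)^{\frac1{1+a}} .
$$

*Proof.* Multiplying the $\xi_i$ by independent uniform signs does not change their joint law. Apply the Cauchy–Schwarz inequality to these signs, then $\|\cdot\|_2\le\|\cdot\|_{1+a}$, and then Jensen's inequality:

$$
\mathbb E\Big|\sum_i\xi_i\Big|\le\mathbb E\Big(\sum_i\xi_i^2\Big)^{\frac12}\le\mathbb E\Big(\sum_i|\xi_i|^{1+a}\Big)^{\frac1{1+a}}\le(bM)^{\frac1{1+a}} .
$$

Divide by $b$ and note that $\mathbb E(\pm\bar\xi)^+=\frac12\mathbb E|\bar\xi|$ by symmetry. □

## 3 Resampling under Symmetry

We work under the assumptions of Tamás et al. (2024a).

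**A1.** The observations $Y_1,\dots,Y_n$ are independent with a common distribution.

**A2.** The variables $Y_1-\mu$ and $\mu-Y_1$ have the same distribution.

**A3.** For some $a\in(0,1]$, the moment $M\doteq\mathbb E|Y_1-\mu|^{1+a}$ is finite.

Let us recall their test. Fix integers $1\le r<m$. Draw uniform signs $\alpha_{i,j}\in\{\pm1\}$ for $i\in[n]$ and $j\in[m-1]$, and a uniform permutation $\pi$ of $\{0,\dots,m-1\}$. All of these are independent of each other and of the data. For a candidate $\theta\in\mathbb R$, set $\mathcal D_0(\theta)\doteq\mathcal D_0$ and

$$
\mathcal D_j(\theta)\doteq\big(\alpha_{i,j}(Y_i-\theta)+\theta\big)_{i\in[n]}\qquad\text{for } j\in[m-1].
$$

The *reference variables* and the *rank* are

$$
S_j(\theta)\doteq|\widehat\mu(\mathcal D_j(\theta))-\theta|,\qquad
\mathcal R(\theta)\doteq1+\sum_{j=1}^{m-1}\mathbb I\big(S_0(\theta)\succ_\pi S_j(\theta)\big).
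$$

Here $S_0\succ_\pi S_j$ means that either $S_0>S_j$, or $S_0=S_j$ and $\pi(0)>\pi(j)$. The candidate is rejected when $\mathcal R(\theta)>m-r$.

For the analysis, let $W_i\doteq Y_i-\mu$ and introduce the block averages

$$
A_\ell\doteq\frac1{|I_\ell|}\sum_{i\in I_\ell}W_i,\qquad
B_{\ell,j}\doteq\frac1{|I_\ell|}\sum_{i\in I_\ell}\alpha_{i,j}W_i,\qquad
C_{\ell,j}\doteq\frac1{|I_\ell|}\sum_{i\in I_\ell}\alpha_{i,j}.
$$

Then $\widehat\mu-\mu=\operatorname{med}_\ell A_\ell$ and, for $j\in[m-1]$,

$$
S_0(\theta)=|\theta-\widehat\mu|,\qquad
S_j(\theta)=\big|\operatorname{med}_\ell\big(B_{\ell,j}-(\theta-\mu)C_{\ell,j}\big)\big|. \tag{1}
$$

## 4 Confidence Intervals

The RMM confidence region consists of the accepted candidates,

$$
\Theta_n\doteq\{\theta\in\mathbb R:\mathcal R(\theta)\le m-r\},
$$

and we set $\operatorname{diam}(\emptyset)\doteq0$. For completeness, we first recover its coverage and shape (Tamás et al., 2024a, Corollary 4.1 and Theorem 4.2). The coverage argument is the standard one (Csáji et al., 2015).

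**Proposition 4.1.** *Under A1 and A2, $\mathbb P(\mu\in\Theta_n)=1-r/m$. Moreover, $\Theta_n$ is either empty or an interval containing $\widehat\mu$.*

*Proof.* Put $\alpha_{i,0}\doteq1$, so that $S_j(\mu)=|\widehat\mu((\alpha_{i,j}W_i)_i)|$ for $0\le j<m$. Replace each $W_i$ by $\beta_iW_i$, where the $\beta_i$ are new independent uniform signs. This preserves the joint law of $(W,\alpha,\pi)$. The $m$ vectors $(\alpha_{i,j}\beta_i)_i$ are i.i.d. and independent of $(W,\pi)$. Hence the distinct pairs $(S_j(\mu),\pi(j))$ are exchangeable, and $\mathcal R(\mu)$ is uniform on $[m]$.

By (1) and $|C_{\ell,j}|\le1$, each $S_j$ is $1$-Lipschitz. Since $S_0$ grows at unit speed as $\theta$ moves away from $\widehat\mu$, neither $S_0-S_j$ nor $\mathcal R$ can decrease along the way. This proves the second claim. □

In particular, $\operatorname{diam}(\Theta_n)$ is determined by the rational points of $\Theta_n$, so it is measurable. The next result contains the whole argument for the size of the interval.

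**Theorem 4.2.** *Assume A1–A3 and $\tilde n\ge36$. If $s>0$ and $s^{1+a}\ge M/\tilde n^a$, then*

$$
\mathbb P\big(\operatorname{diam}(\Theta_n)>8s\big)\le6(m-r)\,e^{-k/8}.
$$

*Proof.* By translation we may assume that $\mu=0$. For $\varepsilon,\eta\in\{\pm1\}$, let

$$
X_{\ell,j}^{\varepsilon,\eta}\doteq(\varepsilon B_{\ell,j})^++6s\,(\eta C_{\ell,j})^+ .
$$

Lemma 2.2 bounds both $\mathbb E(\pm A_\ell)^+$ and $\mathbb E(\pm B_{\ell,j})^+$ by $s/2$. Applied to the signs, with $a=M=1$, it gives $\mathbb E(\pm C_{\ell,j})^+\le1/(2\sqrt{\tilde n})\le1/12$. Thus $\mathbb EX_{\ell,j}^{\varepsilon,\eta}\le s$. Different blocks are independent, so by Lemma 2.1 the events

$$
E_0\doteq\{|\widehat\mu|<2s\},\qquad
E_j\doteq\big\{\operatorname{med}_\ell X_{\ell,j}^{\varepsilon,\eta}<4s\ \text{ for all }\varepsilon,\eta\big\}\quad(j\in[m-1])
$$

fail with probability at most $2e^{-k/8}$ and $4e^{-k/8}$, respectively.

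Suppose that $E_0$ and $E_j$ hold. Take any $\theta$ with $|\theta-\widehat\mu|\ge4s$ and write $|\theta-\widehat\mu|=4su$, where $u\ge1$. Then $|\theta|\le4su+2s\le6su$. Given $\varepsilon$, choose $\eta$ so that $-\varepsilon\theta=\eta|\theta|$. In every block,

$$
\varepsilon\,(B_{\ell,j}-\theta C_{\ell,j})=\varepsilon B_{\ell,j}+|\theta|\,\eta C_{\ell,j}\le u\,X_{\ell,j}^{\varepsilon,\eta}. \tag{2}
$$

Taking medians for both values of $\varepsilon$ and using (1), we get

$$
S_j(\theta)<4su=S_0(\theta).
$$

Consequently, on $E_0\cap E_1\cap\dots\cap E_{m-r}$ every such $\theta$ has rank at least $m-r+1$, and so $\Theta_n\subseteq(\widehat\mu-4s,\widehat\mu+4s)$. This intersection fails with probability at most $(2+4(m-r))e^{-k/8}\le6(m-r)e^{-k/8}$. □

Inequality (2) holds for all distant candidates simultaneously, so the dependence between $\widehat\mu$ and the resampled data plays no role. The main theorem now follows by substitution.

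**Theorem 4.3.** *Assume A1–A3. Let $1\le r<m$, $\delta\in(0,1)$ and $k=\lceil8\log(20(m-r)/\delta)\rceil$. If $n\ge36k$, and in particular if $n\ge k(k+8\log k)$, then*

$$
\mathbb P\Bigg(\operatorname{diam}(\Theta_n)>8\bigg(\frac{12M^{1/a}\log\big(10(m-r)/\delta\big)}{n}\bigg)^{\frac a{1+a}}\Bigg)\le\delta .
$$

*Proof.* We have $k\ge24$, hence $k+8\log k>36$, which justifies the words "in particular". Let $L\doteq\log(10(m-r)/\delta)>2.3$. Then $k<8L+8\log2+1<11L$, and $\tilde n\ge36$ gives

$$
n<k(\tilde n+1)\le\tfrac{37}{36}\,k\tilde n<12L\tilde n .
$$

If $M>0$, Theorem 4.2 therefore applies with $s^{1+a}=M(12L/n)^a$. It bounds the probability by $6(m-r)e^{-k/8}\le0.3\,\delta$. If $M=0$, apply it with every $s>0$ and let $s\downarrow0$. □

This proves Theorem 4.3 of Tamás et al. (2024a), whose claim is trivial for $\delta\ge1$. Their Theorem 4.1 is the case $m=2$, $r=1$.

**Remark 4.4.** The bound need not deteriorate with the number of resamples. The proof of Theorem 4.2 only requires that $E_0$ holds and that fewer than $r$ of $E_1,\dots,E_{m-1}$ fail. Markov's inequality for the number of failures gives

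$$
\mathbb P\big(\operatorname{diam}(\Theta_n)>8s\big)\le\Big(2+\frac{4(m-1)}r\Big)e^{-k/8}\le\frac6p\,e^{-k/8},
$$

where $p=r/m$ is the significance level.

## 5 Finite Variance

Let $a=1$ and $M=\sigma^2$, and keep the notation $L=\log(10(m-r)/\delta)$. Tamás et al. (2024a, Theorem 4.4) treat this case separately, with slightly fewer blocks. For their choice of $k$ we obtain the following.

**Corollary 5.1.** *Assume A1–A3 with $a=1$. Let $\delta\in(0,1)$ and $k=\lceil8L\rceil$. If $n\ge36k$, and in particular if $n\ge k(k+8\log k)$, then*

$$
\mathbb P\big(\operatorname{diam}(\Theta_n)>24\,\sigma\sqrt{L/n}\big)\le\delta .
$$

*Proof.* Now $k\ge19$, so again $k+8\log k>36$. Also $k<8.5L$, whence $n<\frac{37}{36}k\tilde n<9L\tilde n$. Apply Theorem 4.2 with $s=3\sigma\sqrt{L/n}$, or with $s\downarrow0$ if $\sigma=0$. The resulting bound is at most $0.6\,\delta$. □

The original statement has $\sqrt{32}$ in place of $24$, while the choice of $\varepsilon$ in its proof gives $8\sqrt{32}\approx45.3$. Unlike in Theorem 4.3, the stated constant cannot be recovered here.

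**Proposition 5.2.** *Corollary 5.1 becomes false if $24$ is replaced by $\sqrt{32}$, even for $m=2$, $r=1$, odd $k$ and $n=k\tilde n\ge k(k+8\log k)$.*

The counterexample is given in the supplementary material. It affects only the constant and leaves the rate intact.

## 6 Conclusions

We proved the optimal PAC bound for the length of RMM confidence intervals from a single blockwise inequality and two classical lemmas. The proof gives the stated constant of the main theorem and needs only $36$ observations per block. It also covers even $k$ and unequal blocks, and it yields a bound that depends on $m$ and $r$ only through the significance level. We have not tried to find the best constants.

## Supplementary Material

### Proof of Proposition 5.2

We first choose $k$ and $\delta$. Let $Z_1,Z_2,\dots$ be independent, each distributed as the difference of two independent Poisson variables with mean $\lambda/2$. Put

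$$
z(\lambda)\doteq\mathbb P(Z_1=0)=e^{-\lambda}\sum_{i\ge0}\frac{(\lambda/2)^{2i}}{(i!)^2}.
$$

Since $z(1)<1.27/e<0.47$, by continuity we can fix $\lambda\in(0,1)$ with $z\doteq z(\lambda)<0.47$. Then $q\doteq\mathbb P(Z_1\ge1)=(1-z)/2$ satisfies

$$
4q(1-q)=1-z^2>0.779>e^{-1/4}.
$$

For $k=2h+1$, the largest binomial coefficient is at least $2^k/(k+1)$, so

$$
\mathbb P\Big(\operatorname*{med}_{\ell\in[k]}Z_\ell\ge1\Big)\ge\binom k{h+1}q^{h+1}(1-q)^h\ge\frac{2q}{k+1}\,(0.779)^h .
$$

The right-hand side decays more slowly than $e^{-k/8}$. We may therefore fix an odd $k$ such that

$$
\mathbb P\Big(\operatorname*{med}_{\ell\in[k]}Z_\ell\ge1\Big)>\delta\doteq10\,e^{-k/8}. \tag{3}
$$

In particular $\delta<1$. With $m=2$ and $r=1$ we have $L=k/8$, so $k=\lceil8L\rceil$ as required.

Next we choose the distribution. Let $n=k\tilde n$. Let $Y_1$ take each of the values $\pm\tilde n$ with probability $\lambda/(2\tilde n)$, and let it be zero otherwise. Then $\mu=0$ and $\sigma^2=\lambda\tilde n$, so the claimed bound on the diameter is

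$$
\sigma\sqrt{32L/n}=2\sqrt\lambda .
$$

Now let $\tilde n\to\infty$ with $k$ fixed. The variables $A_\ell$ and $B_{\ell,1}$ are integer-valued, with characteristic function

$$
\big(1+\lambda(\cos x-1)/\tilde n\big)^{\tilde n}\longrightarrow e^{\lambda(\cos x-1)} .
$$

Hence each of the vectors $(A_\ell)_{\ell\in[k]}$ and $(B_{\ell,1})_{\ell\in[k]}$ converges in distribution to $(Z_\ell)_{\ell\in[k]}$. It follows that $\widehat\mu$ is bounded in probability and that $\mathbb P(\operatorname{med}_\ell B_{\ell,1}\ge1)$ tends to the left-hand side of (3). Since $\mathbb EC_{\ell,1}^2=1/\tilde n$, we also have

$$
\rho\doteq(|\widehat\mu|+1)\max_{\ell\in[k]}|C_{\ell,1}|\longrightarrow0\quad\text{in probability}.
$$

Fix $t\in(\sqrt\lambda,1)$. By (3), for all large $\tilde n$ the event $\{\operatorname{med}_\ell B_{\ell,1}\ge1,\ \rho<1-t\}$ has probability greater than $\delta$. On this event, (1) shows that both candidates $\theta=\widehat\mu\pm t$ satisfy

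$$
S_1(\theta)\ge1-\rho>t=S_0(\theta).
$$

Both are therefore accepted, and $\operatorname{diam}(\Theta_n)\ge2t>2\sqrt\lambda$. Taking such an $\tilde n$ with $\tilde n\ge k+8\log k$ completes the proof. □
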